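# Fine-Tuning Games with Private Costs: The Exact Worst-Case Markup of a Supply Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general-purpose model is built by one firm and adapted by others, and none of them knows what the work costs the rest. The fine-tuning game of Laufer, Kleinberg and Heidari describes how such firms share revenue when costs are public. We determine what agreements can guarantee when costs are private and investments cannot be written into a contract. We assume risk-neutral firms, observable revenue, a known prior on finitely many types, and a budget that balances in expectation.

When each specialist builds on one generalist's model, we give a truthful mechanism of royalties and fees whose surplus is at least that of a fully informed, integrated firm with costs multiplied by $e/(e-1)\approx1.58$. This holds for any number of firms, any continuous cost and revenue functions on compact investment sets, and any correlation among types. For every smaller factor, there are games in which no Bayesian incentive compatible, voluntary, self-financing mechanism obtains more than a vanishing fraction of the benchmark. We then find the exact factor for every supply chain whose roles are partially ordered by reliance on a single supplier. It is the reciprocal of the value of an optimal selection problem on that order. With $d$ roles it lies between $(d+1)/2$ and $d$.

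## 1 Introduction

The value of a general-purpose model depends on facts scattered across an industry. Its developer knows what training will cost. A hospital, a law firm or a software company knows what it would take to adapt the model, and what the result would earn. A good decision about which model to build needs all of this information, and each party can gain by distorting its part.

Laufer, Kleinberg and Heidari [1] model this relationship as a *fine-tuning game*. A generalist and several domain specialists agree on revenue shares and then invest in turn. Their analysis assumes public cost functions, and their closed-form solutions concern polynomial costs. They leave existence results for general functions as an open direction. Behind that direction is a question going back to Bresnahan and Trajtenberg [2]: how much is lost because a general-purpose technology and its applications are produced by separate firms?

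With private costs, the whole surplus can be lost, as the theory of public goods shows [3, 4]. We therefore measure the loss as a **cost markup**. An agreement has markup $\lambda$ if it produces as much surplus as one fully informed firm that controls every decision but pays $\lambda$ times every cost.

Our main result (Theorem 2.1) identifies the best markup that can be guaranteed when firms are risk neutral, revenue is observable, the prior is known and finite, and the budget balances in expectation. The answer does not depend on the number of firms or on the shape of their costs. It depends only on the **architecture** of the industry: the roles a product needs, and the partial order recording which roles are tied to a single supplier in which other roles.

| Architecture | Example | Optimal markup |
|---|---|---|
| $1\prec2$ | generalist and specialists, as in [1] | $e/(e-1)\approx1.582$ |
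| $1\prec2\prec3$ | base model, domain model, application | $1/(1-e^{1/e-1})\approx2.134$ |
| $1\prec2,\ 1\prec3$ | a model's fine-tuners and hosts pair freely | $2/(1-e^{-2})\approx2.313$ |
| $1\prec3,\ 2\prec3$ | each application uses one text and one vision model | $1/(1-e^{-1/2})\approx2.541$ |
| $1\prec2$, with $3$ unrelated | specialists sell through many distributors | $e$ |
| chain of $d$ roles | fine-tuning tree with $d$ layers | $(1+o(1))\,d/2$ |
| $d$ unrelated roles | freely combined components | $d$ |

The two sides of the result hold under very different conditions. The guarantee allows hidden investments, correlated and multidimensional private information, and arbitrary complementarities. The matching impossibility holds even if investments can be enforced and each firm's only secret is one independent number.

The threshold is abrupt. In the game of [1], surplus can always be realized if some production plan has an expected profit margin above $1/e$. Just below that margin, there are markets in which every mechanism produces almost nothing.

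### 1.1 Related Work

**Economic models of AI supply chains.** Recent work studies regulation and safety investment along the supply chain [5, 6, 7], and optimal procurement in layered data markets [8]. We are not aware of an exact worst-case guarantee for general technologies with private costs.

**Bargaining with private information.** Efficient trade generally needs a subsidy [9]. Half of the first best is attainable in bilateral trade, and this is tight [10]. Bergemann, Cai, Wang, Wu and Xu [11] extend the one-half guarantee to two-sided markets with independent multidimensional types, using a duality argument that also involves exponential clocks. Their costs are additive across trades. A base model is paid for once and used many times, and then no fraction of the first best can be guaranteed. Our lower bound builds on the large-economy logic of Mailath and Postlewaite [3] and Norman [4].

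**Procurement and cost sharing.** Deng et al. [12] show that the Vickrey–Clarke–Groves (VCG) mechanism finances itself when the buyer's value is submodular, and give efficient algorithms with guarantees in a form like ours. A model and its adaptations are complements, so submodularity fails here. Truthful cost sharing for an excludable public good loses a logarithmic factor in social cost [13]. Bergemann, Heumann and Morris [14] show that constant shares are worst-case optimal against one supplier with unknown convex costs and isoelastic demand. The constant $1-1/e$ also arises in large budget-feasible procurement [15], and our two-role example uses a truncated equal-revenue distribution, as in Neeman [16].

**Methods.** Comparison with a handicapped optimum follows Roughgarden and Tardos [17]. Our schemes are weighted VCG mechanisms [18] with a second round of reports, a device due to Mezzetti [19]. Balancing the budget only in expectation supplies the budget breaker of Holmström [20]. Dividing each cost by a revenue share appears in Dai and Toikka's robust team contracts [21], and moving weights along a path resembles the distorted greedy method [22]. For a chain, our selection problem is the cost-minimizing stopping problem of Livanos and Mehta [23]. The new ingredients are the selection problem on a partial order, the path of weights it generates, and the proof that it governs the markup exactly.

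## 2 A Model of Fine-Tuning with Private Costs

**Architecture.** Let $(P,\prec)$ be a partially ordered set of $d$ *roles*. We read $j\prec k$ as "$j$ is upstream of $k$." There are finitely many firms, each with one role.

**Networks.** A *network* specifies active firms, their suppliers, and a finite list of products.

- An active firm of role $k$ has exactly one active supplier of each role $j\prec k$. A supplier of a supplier is a supplier. The firms that $i$ supplies are its *dependents*.
- Each product is made by a nonempty set of active firms. This set has at most one firm of each role, and contains the suppliers of all its members.

To *delete* firm $i$ is to remove $i$, its dependents, and every product containing $i$. There is a public, finite, nonempty family of feasible networks, closed under deletion. This allows, for example, specialists to choose among competing generalists.

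**Revenue and costs.** A *plan* $x$ is a feasible network together with an investment for each active firm, chosen from that firm's compact metric space of investments. We write $x\setminus i$ for the plan with $i$ deleted. Each firm has a private type $\theta_i$ in a finite set. The profile $\theta$ has a known prior, which may be correlated.

The cost $\phi_i\ge0$ of an active firm depends on the identities, investments and types of that firm and its suppliers. Inactive firms have no cost. The revenue $r_p\ge0$ of product $p$ depends on its members' investments and types. These functions are continuous in investments and otherwise arbitrary. Let $R$ be total revenue, $C_k$ the total cost of role $k$, and $C=\sum_kC_k$.

**The game.** A clearinghouse commits to a mechanism, collects the revenue, and pays the firms. A firm's utility is its net payment minus its cost.

1. Firms report their types. The mechanism chooses a network and recommends investments.
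2. Active firms invest as they please, suppliers before dependents. Each sees its suppliers' investments and no others, and learns its own cost.
3. Revenues are publicly observed. Each firm files an *invoice*, an unverifiable statement of its cost, and payments are made.

The setting of [1], with bounded performance levels, is the case $P=\{G\prec D\}$ with one generalist and one product per specialist. The generalist chooses the base performance $\alpha_0$, and specialist $i$ chooses the increment $\alpha_i-\alpha_0$.

**Definition 2.1 (Truthful and admissible mechanisms).** A firm is *honest* if it reports and invoices truthfully, and follows its recommendation whenever all its suppliers have followed theirs.

- A mechanism is **truthful** if, for every type profile and every outcome of its coin flips, honesty is a best response to honesty and yields nonnegative utility. This must hold however firms react to a supplier's deviation.
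- It is **self-financing** if expected net payments are at most expected revenue.
- It is **admissible** if it is self-financing, Bayesian incentive compatible, and gives every type nonnegative expected utility.

Every truthful, self-financing mechanism is admissible. Because reactions to deviations are arbitrary, truthfulness does not rest on incredible threats.

**Definition 2.2 (Markup).** The surplus of a mechanism is $W=\mathbb E[R-C]$. It achieves **markup** $\lambda$ if
$$W\ \ge\ \mathrm{OPT}(\lambda):=\mathbb E\Big[\max_x\big(R(x,\theta)-\lambda C(x,\theta)\big)\Big].$$

The first best is $\mathrm{OPT}(1)$. Any expected profit of the clearinghouse can be returned as lump sums, so the firms can receive all of $W$.

### 2.1 Primer on Selection Problems

Give each role $k$ a nonnegative random price $Y_k$, independently and from a common distribution. We must select one role and pay its price, or else pay a default price $L\in(0,\infty]$. The decision to select a role may not use the prices upstream of it.

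**Definition 2.3 (Selection value).** A **selection rule** is a family of disjoint events $(A_k)_{k\in P}$, where $A_k$ is determined by $\{Y_l:l\not\prec k\}$. The rule pays $Y_k$ on $A_k$, and $L$ if no $A_k$ occurs. The **selection value** $\gamma_P$ is the least expected payment when prices are exponential with mean one and $L=\infty$. Set $\lambda_P=1/\gamma_P$.

If the roles are unrelated, the best rule takes the smallest price. If they form a chain, prices are inspected from downstream to upstream without recall, which is optimal stopping.

For a survival function $S(y)=\Pr(Y_k>y)$, define by induction along the order
$$T_k(u)=\int_0^u\prod_{j\prec k}S(T_j(v))\,dv,\qquad Q(u)=\prod_{k\in P}S(T_k(u)).\tag{1}$$

**Lemma 2.1.** *Suppose that prices have a continuous distribution, and either $L<\infty$ and $S(L)>0$, or prices are exponential. The least expected payment is $\int_0^LQ(u)\,du$, and some rule attains it.*

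**Proposition 2.1.** *For $d$ unrelated roles, $\lambda_P=d$. For chains, the selection values satisfy $\gamma_1=1$ and $\gamma_{d+1}=1-e^{-\gamma_d}$, so $1/\gamma_d\sim d/2$. Every architecture with $d$ roles satisfies*
$$\frac{d+1}2\le\frac1{\gamma_d}\le\lambda_P\le d.$$

Appendix A proves both statements and computes the entries of the table.

### 2.2 The Optimal Markup

**Theorem 2.1.** *Fix an architecture $P$.*

*(a) Every game with architecture $P$ has a truthful, self-financing mechanism with $W\ge\mathrm{OPT}(\lambda_P)$. It is a lottery over at most two of the schemes of Definition 3.1, chosen using the prior.*

*(b) For every $0<\lambda<\lambda_P$ and $\varepsilon>0$, there is a game with architecture $P$ in which $\mathrm{OPT}(\lambda)>0$ and every admissible mechanism has $W\le\varepsilon\,\mathrm{OPT}(\lambda)$. In this game revenues are known, each firm has one possible investment, and costs are independent. If one role is upstream of all others, a single firm in that role suffices.*

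Section 3 explains part (a), and Section 4 explains part (b).

## 3 Analysis of Royalties and Fees

### 3.1 Truthfulness for Given Weights

**Definition 3.1 (Royalty-and-fee scheme).** Fix weights $b_k>0$ and $0\le a\le\min_kb_k$. The **score** of a plan is
$$\sigma(x,\theta)=aR(x,\theta)-\sum_kb_kC_k(x,\theta).$$
A **scheme** consists of these weights and a rule choosing a score-maximizing plan $x$ for each reported profile $\hat\theta$. Let $h_i$ be the highest reported score of a plan in which $i$ is inactive. An active firm $i$ of role $k$ receives
$$\underbrace{\frac a{b_k}\sum_{p\ni i}r_p}_{\text{royalty}}\ -\ \underbrace{\sum_{i'\text{ dependent on }i}\frac{b_{\mathrm{role}(i')}}{b_k}\,\hat\phi_{i'}}_{\text{deduction}}\ -\ \underbrace{\frac{h_i-\sigma(x\setminus i,\hat\theta)}{b_k}}_{\text{fee}}.$$
Here $r_p$ is realized revenue and $\hat\phi_{i'}$ is an invoice. Inactive firms receive nothing.

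All firms of a role receive the same share $a/b_k\in[0,1]$. In the setting of [1], each specialist keeps a share of its own revenue and pays an up-front fee. The generalist receives a share of all revenue, less a multiple of the specialists' invoices. The deduction rewards it for making the model cheaper to adapt.

**Proposition 3.1.** *Every scheme is truthful. The clearinghouse's expected profit is at least*
$$\beta:=\mathbb E\bigg[\Big(1-a\sum_k\frac1{b_k}\Big)R+\sum_k b_k\Big(\sum_{j\prec k}\frac1{b_j}\Big)C_k\bigg].\tag{2}$$

With $a=1/d$ and all $b_k=1$, this already gives markup $d$, without a prior and without a deficit at any type profile. The second term in (2) is the source of any improvement. Shares can add up to more than one, because downstream costs are deducted from upstream royalties.

### 3.2 Choosing the Weights

We must trade surplus $W$ against budget $\beta$ without knowing anything about the shape of costs. Let $\nu>0$ be the price of a unit of budget, and let $F=\mathbb E\max_x\sigma$. The idea is to move the weights along a path on which
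$$-F'=W+\nu\beta$$
in every game. The path starts at $a=\gamma_P$ and $b_k=1$, where $F=\gamma_P\mathrm{OPT}(\lambda_P)$. It ends when $a=0$, where $F=0$. If it takes time at most $\gamma_P$, then $W+\nu\beta\ge\mathrm{OPT}(\lambda_P)$ somewhere along it.

The required path turns out to be built from (1) with $S(y)=(1-y)^\nu$. The following inequality says that it always ends in time.

**Lemma 3.1.** *Let $d\ge2$ and $\nu>0$, and let $Q$ be given by (1) with $S(y)=(1-y)^\nu$. Then*
$$(1+\nu)\int_0^{\gamma_P}Q(u)\,du\ \ge\ \gamma_P.$$

A separation argument then gives Theorem 2.1(a). The proofs are in Appendix B.

### 3.3 Consequences for Polynomial Costs

When production can be scaled down cheaply, a markup bound yields a fraction of the first best.

**Corollary 3.1.** *Suppose that for some $\kappa>1$, at every type profile, every plan can be scaled by any $t\in[0,1]$ to a plan with revenue at least $tR$ and cost at most $t^\kappa C$. Then the mechanism of Theorem 2.1(a) obtains at least $\gamma_P^{1/(\kappa-1)}\,\mathrm{OPT}(1)$.*

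*Proof.* For $t=\gamma_P^{1/(\kappa-1)}$ we have $tR-\lambda_Pt^\kappa C=t(R-C)$. ∎

The polynomial games of [1] satisfy this condition, as do games with strongly complementary investments. For generalists and specialists with $\kappa=2$, the fraction is $1-1/e$. We do not claim it is tight within this class.

## 4 Limits on All Agreements

### 4.1 One Generalist and Many Specialists

Let each of $n$ specialists have revenue $1$ and private cost $\max\{0,1-1/(ez)\}$, where $z$ is uniform on $[0,1]$. Let the generalist's cost be $n/e$. A specialist's mean cost is $1-2/e$, so expected total cost is a fraction $1-1/e$ of revenue.

If specialists keep a share $s\le1-1/e$, a fraction $1/(e(1-s))$ of them take part. Whatever $s$ is, the expected sum left for the generalist is $n/e$, which just covers its cost.

Now raise all costs slightly. For large $n$, the generalist can almost never be paid, and the market collapses. Yet if costs were public, charging each specialist its full margin would achieve the first best.

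### 4.2 Generalization to Every Architecture

For a general architecture, we give each firm an exponential price. An optimal selection rule then credits each product's revenue to one of its members. We choose cost distributions so that the payment needed to hire a firm, including its information rent, slightly exceeds its expected credit.

A firm can never average over its own suppliers, since it has just one in each upstream role. This is why the rule must ignore upstream prices. The firm does meet many partners in every other role, so its realized credit is close to the expected one. No choice of firms can then cover its payments by more than a vanishing amount. Meanwhile true costs are only about a fraction $\gamma_P$ of revenue. Appendix C gives the proof.

### 4.3 Neither Instrument Suffices Alone

**Proposition 4.1.** *Consider games with one generalist and independent types. Admissible mechanisms can guarantee no finite markup under either of these restrictions:*

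*(a) specialists keep their revenue, and the mechanism cannot observe it;*

*(b) the only payment is a split $(\delta,1-\delta)$ of revenue, with $\delta\in[0,1]$ chosen from the reports, possibly at random, before investment.*

Part (a) is the familiar obstruction for excludable public goods [4]. Part (b) concerns the contracts of [1], and is caused by the *free-riders* identified there. With nothing to pay up front, a free-rider gains by posing as a contributor. The proof is in Appendix C.

## 5 Discussion

The markup is a price of private information. If types were public, the clearinghouse could run the scheme with $a=b_k=1$, collect each firm's utility in advance, and attain the first best.

With private types, the worst case is governed by the number of roles a product needs. Adding specialists never pushes the markup above $\lambda_P$, while each added layer of a long chain raises it by about one half. Ties to single suppliers lower the worst-case markup, but by less than a factor of two. This compares classes of markets. It does not say that imposing exclusivity on a given market helps, since doing so also removes plans.

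The mechanism has limitations. It uses the prior, and can run a deficit at particular type profiles. Firms are indifferent about their own invoices, and collusion is not addressed. The clearinghouse must also solve the integrated firm's planning problem with reweighted costs.

### 5.1 Conclusion

With observable revenue and a budget balanced in expectation, the worst-case cost of dividing production among privately informed firms is the markup $1/\gamma_P$. Royalties and fees attain it. Two questions remain open. Can $\lambda_P$ be attained without a prior and without any realized deficit? And how much of the guarantee survives when the firms choose among admissible mechanisms by the bargaining solutions of [1]?

## A Section 2 Materials

### A.1 Proof of Lemma 2.1

Each $T_k$ is continuously differentiable and strictly increasing on $[0,L)$, with $T_k(u)\le u$. Let $\tau_k$ be the first $u\in[0,L)$ with $T_k(u)\ge Y_k$, and let $\tau_k=L$ if there is none. For $u<L$, the event $B_u=\{\tau_j>u\text{ for all }j\}$ has probability $Q(u)$.

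**Lower bound.** Take any rule, and let $A_\emptyset$ be the event that it selects nothing. The event $A_k\cap\{\tau_k>u\}$ is independent of $(\tau_j)_{j\prec k}$. Hence
$$\Pr(A_k\cap B_u)\le\Pr(A_k,\ \tau_k>u)\,T_k'(u),\qquad\Pr(A_\emptyset\cap B_u)\le\Pr(A_\emptyset).\tag{3}$$
Add these inequalities and integrate over $u$. Since $\int_0^{\tau_k}T_k'\le Y_k$,
$$\int_0^LQ\ \le\ \sum_k\mathbb E[Y_k\mathbf 1_{A_k}]+L\Pr(A_\emptyset),$$
with the convention $\infty\cdot0=0$.

**An optimal rule.** Call $k$ a *candidate* if $\tau_k<L$ and $\tau_k<\tau_l$ for every $l\ne k$ with $l\not\prec k$. Two incomparable roles cannot both be candidates, so the candidates form a chain. Select the one furthest downstream.

Whether $k$ is selected depends on whether $k$ and the roles $l\succ k$ are candidates. None of these tests involves a role $j\prec k$, because such a $j$ also satisfies $j\prec l$. So this is a selection rule.

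If some $\tau_k<L$, the smallest $\tau$ is almost surely unique, and its role is a candidate. Thus $A_\emptyset$ is almost surely the event that every $\tau_k=L$. When $L=\infty$ this event is null, since a minimal role has $T_k(u)=u$.

On $A_k\cap\{\tau_k>u\}$, every $l\not\prec k$ has $\tau_l>u$. Both inequalities in (3) are therefore equalities. Finally, $T_k(\tau_k)=Y_k$ on $A_k$, so the rule attains the bound. ∎

### A.2 A Bound for Exponential Prices

Let $f(t)=\int_0^tQ$, where $Q$ is given by (1) with $S(y)=e^{-y}$. Then $f(t)$ increases to $\gamma_P$.

**Lemma A.1.** *For all $t>0$,*
$$\frac1{f(t)}\le\frac1{\gamma_P}+\frac1{e^t-1}.$$

*Proof.* Put $\eta_k=T_k'$ and $H=\sum_k\eta_k$. By (1), $\eta_k'=-\eta_k\sum_{j\prec k}\eta_j$. Each unordered pair of roles is related at most once, so
$$H'\ge-\tfrac12\Big(H^2-\sum_k\eta_k^2\Big).$$
A minimal role has $\eta_k=1$. Hence $w=Q^{-1/2}=\exp(\frac12\sum_kT_k)$ satisfies
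$$\frac{w''}w=\frac{H'}2+\frac{H^2}4\ge\frac14\sum_k\eta_k^2\ge\frac14.$$

Let $g=wf$. Since $f'=w^{-2}$, we have $g(0)=0$, $g'(0)=1$ and $g''=w''f\ge g/4$. Compare $g$ with $s(u)=2\sinh(u/2)$. The function $g's-gs'$ starts at zero and is nondecreasing. So $g/s$ is nondecreasing, and it tends to $1$ at zero, which gives $g\ge s$. Consequently
$$\frac1{f(t)}-\frac1{\gamma_P}=\int_t^\infty\frac{f'}{f^2}=\int_t^\infty\frac1{g^2}\le\int_t^\infty\frac{du}{4\sinh^2(u/2)}=\frac1{e^t-1}.\qquad∎$$

### A.3 Proof of Proposition 2.1

For $d$ unrelated roles, $f(t)=(1-e^{-dt})/d$, so $\lambda_P=d$.

Suppose $P$ consists of an order $P_1$ placed entirely upstream of an order $P_2$. By (1), the functions $T_k$ for $k\in P_2$ are those of $P_2$ alone, evaluated at $f_{P_1}(u)$. Hence $f_P=f_{P_2}\circ f_{P_1}$. This gives the recursion for chains. Since $\gamma_d\to0$ and $1/(1-e^{-t})-1/t\to1/2$ as $t\to0$, we get $1/\gamma_d\sim d/2$.

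These formulas give every row of the table except the one with $1\prec2$ and $3$ unrelated. For that row,
$$\gamma_P=\int_0^\infty e^{-2u}\exp(e^{-u}-1)\,du=1/e.$$

Adding relations to $P$ removes selection rules, so it can only lower $\lambda_P$. Every order extends to a chain, so $1/\gamma_d\le\lambda_P\le d$. Finally, $f(t)=t-dt^2/2+O(t^3)$ for every order with $d$ roles. Letting $t\to0$ in Lemma A.1 gives $\lambda_P\ge(d+1)/2$, in particular for the chain. ∎

## B Section 3 Materials

Throughout this appendix, $\gamma=\gamma_P$.

### B.1 Proof of Proposition 3.1

Fix the true profile $\theta$ and a firm $i$ of role $k$, and let the other firms be honest. The score of a plan in which $i$ is inactive does not depend on $i$'s type. So $i$'s report does not affect $h_i$.

Suppose $i$'s report leads to a recommended plan $x$ in which $i$ is active, and let $x'$ be the plan actually carried out. A firm other than $i$ and its dependents has no supplier among them. By induction along the order, every such firm follows its recommendation. Thus $x'\setminus i=x\setminus i$.

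The dependents' invoices equal their realized costs. So $i$'s royalty, less its deduction and its own cost, is $[\sigma(x',\theta)-\sigma(x'\setminus i,\theta)]/b_k$. Subtracting the fee leaves utility
$$\frac{\sigma(x',\theta)-h_i}{b_k}.$$
This formula also holds if $i$ is inactive in $x$, since then $x'=x$ and $\sigma(x,\theta)=h_i$.

Honesty makes $x'$ a maximizer of $\sigma(\cdot,\theta)$. It therefore maximizes $i$'s utility, whatever the dependents would do after a deviation, and that utility is nonnegative.

Fees are nonnegative because $x\setminus i$ is feasible. Each product contains at most one firm of role $k$, and each active firm of a role $l\succ k$ has exactly one supplier of role $k$. So the firms of role $k$ together receive at most $(aR-\sum_{l\succ k}b_lC_l)/b_k$. Summing over $k$ and subtracting from $R$ gives (2). ∎

### B.2 Proof of Lemma 3.1

We use a standard fact, which combines the Karlin–Novikoff cut criterion with Strassen's theorem [24].

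> Let $U$ and $V$ be bounded random variables with equal means. Suppose $\Pr(U>y)-\Pr(V>y)$ is nonnegative below some point and nonpositive above it. Then $U$ and $V$ can be coupled so that $\mathbb E[V\mid U]=U$.

By Proposition 2.1, $\gamma<1$. Let $Y$ have survival function $(1-y)^\nu$ on $[0,1]$. Let $Z$ be exponential with mean $\gamma/t$. Choose $t>0$ so that $\bar Y=\min(Y,\gamma)$ and $\bar Z=\min(Z,\gamma)$ have equal means:
$$\frac{1-(1-\gamma)^{1+\nu}}{1+\nu}=\frac{\gamma(1-e^{-t})}t.\tag{4}$$
Such a $t$ exists because the left side lies in $(0,\gamma)$.

The logarithm of the ratio of the two survival functions is $\nu\ln(1-y)+ty/\gamma$. It is strictly concave on $[0,\gamma]$ and vanishes at $0$. By (4) it takes both signs, so it is first positive and then negative. Therefore
$$(1-\gamma)^\nu\le e^{-t},\tag{5}$$
and we may take independent pairs $(Y_k,Z_k)_{k\in P}$ with $\mathbb E[\bar Z_k\mid\bar Y_k]=\bar Y_k$.

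Consider the optimal rule of Section A.1 for prices $Y$ and default $\gamma$. It depends only on the truncated prices $\bar Y$, and selects only prices below $\gamma$. Its expected payment is thus unchanged if it pays $\bar Z_k$ in place of $Y_k$.

Write each $\bar Y_k$ as a function of $Z_k$ and an independent random seed. For fixed seeds, the events $A_k\cap\{Z_k<\gamma\}$ form a selection rule for prices $Z$ and default $\gamma$, with exactly this modified payment. By Lemma 2.1 and rescaling, every such rule pays at least $(\gamma/t)f(t)$ in expectation. Hence
$$\int_0^\gamma Q\ \ge\ \frac\gamma t\,f(t).\tag{6}$$

Now (4), (5) and Lemma A.1 give
$$1+\nu=\frac{t\,[1-(1-\gamma)^{1+\nu}]}{\gamma(1-e^{-t})}\ge\frac{t\,[1-(1-\gamma)e^{-t}]}{\gamma(1-e^{-t})}=t\Big(\frac1\gamma+\frac1{e^t-1}\Big)\ge\frac t{f(t)}.$$
Multiplying this by (6) proves the lemma. ∎

### B.3 Proof of Theorem 2.1(a)

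Write $\mathrm{OPT}=\mathrm{OPT}(\lambda_P)$. If $d=1$, take $a=b_1=1$. If $\mathrm{OPT}=0$, take $a=0$ and the empty plan. Assume from now on that $d\ge2$ and $\mathrm{OPT}>0$.

Along a continuously differentiable path of weights on a compact interval, $F(u)=\mathbb E\max_x\sigma$ is Lipschitz. Fix an interior point $u$ where $F$ is differentiable, and any scheme with the weights at $u$. The expected score of its plan rule is at most $F$ along the path, with equality at $u$. Therefore
$$F'(u)=\mathbb E\Big[a'(u)R-\sum_kb_k'(u)C_k\Big].\tag{7}$$

**Step 1: for each $\nu>0$, some scheme has $W+\nu\beta\ge\mathrm{OPT}$.** Use (1) with $S(y)=(1-y)^\nu$. By Lemma 3.1, there is $u^*\in(0,\gamma]$ with $(1+\nu)\int_0^{u^*}Q=\gamma$. On $[0,u^*]$ set
$$a(u)=\frac{1+\nu}{Q(u)}\int_u^{u^*}Q,\qquad b_k(u)=\frac{1-T_k(u)}{T_k'(u)}.$$

These are valid weights. For $v\ge u$ we have
$$Q(v)\le S(T_k(v))\,T_k'(v)\prod_{j\not\preceq k}S(T_j(u)).$$
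Integrating over $v$ gives $a(u)Q(u)\le b_k(u)Q(u)$. Also, since $T_j\le\gamma$ for all $j$,
$$1-\gamma\le b_k\le(1-\gamma)^{-d\nu}.\tag{8}$$

The derivative of $\ln S(T_j)$ is $-\nu/b_j$. It follows that
$$a'=-(1+\nu)+\nu a\sum_j\frac1{b_j},\qquad b_k'=-1+\nu b_k\sum_{j\prec k}\frac1{b_j}.$$
Substituting into (7) and comparing with (2) yields $-F'=W+\nu\beta$ almost everywhere.

At the start, $a=\gamma$ and $b_k=1$, so $F(0)=\gamma\,\mathrm{OPT}$. At the end, $a=0$, so $F(u^*)=0$. At some point, therefore, $W+\nu\beta\ge\gamma\,\mathrm{OPT}/u^*\ge\mathrm{OPT}$.

**Step 2: some scheme has $\beta>0$.** Since $f(t)\to\gamma$ and $\mathrm{OPT}>0$, there is a finite $t$ with $\mathbb E\max_x(f(t)R-C)>0$. Use (1) with $S(y)=e^{-y}$, and on $[0,t]$ set
$$a(u)=\frac1{Q(u)}\int_u^tQ,\qquad b_k(u)=\frac1{T_k'(u)}.$$
As in Step 1, $a\le b_k$. Now $a'=-1+a\sum_j1/b_j$ and $b_k'=b_k\sum_{j\prec k}1/b_j$, so $-F'=\beta$ almost everywhere. Since $F(0)>0=F(t)$, some scheme on this path has $\beta>0$.

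**Step 3: mixing.** The scheme of Step 2 satisfies $W+\nu\beta\ge\mathrm{OPT}$ for all $\nu$ above some $\bar\nu$. By (8), one compact set of valid weights contains its weights and those used in Step 1 for every $\nu\le\bar\nu$.

The schemes with weights in this set form a compact space, on which $W$ and $\beta$ are continuous. Let $\mathcal K\subset\mathbb R^2$ be the convex hull of their pairs $(W,\beta)$. It is compact, and for every $\nu>0$ it contains a point with $W+\nu\beta\ge\mathrm{OPT}$.

Suppose $\mathcal K$ misses the quadrant $\{W\ge\mathrm{OPT},\ \beta\ge0\}$. Strict separation gives $\mu_1,\mu_2\ge0$ with $\mu_1(W-\mathrm{OPT})+\mu_2\beta<0$ on $\mathcal K$. By compactness we may take both positive. Then $\nu=\mu_2/\mu_1$ gives a contradiction.

So $\mathcal K$ meets the quadrant. Moving in direction $(1,1)$ from a common point, we reach a boundary point of $\mathcal K$ inside the quadrant. A boundary point of the convex hull of a compact planar set is a mixture of at most two points of that set. The corresponding lottery over schemes is truthful and self-financing by Proposition 3.1, and has $W\ge\mathrm{OPT}$. ∎

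## C Section 4 Materials

### C.1 Proof of Theorem 2.1(b)

**Costs.** Take an optimal rule $(A_k)$ for exponential prices and $L=\infty$. Put $z_k=e^{-Y_k}$, and regard the $A_k$ as a partition of $[0,1]^P$, up to a null set of the uniform measure. Define
$$\psi_k(z)=\Pr(A_k\mid z_k=z),\qquad\Psi_k(q)=\int_0^q\psi_k,\qquad c_k(q)=\frac{\Psi_k(q)}q.$$
By Fubini's theorem,
$$\sum_k\int_0^1c_k=\sum_k\int_0^1\psi_k(z)\ln\frac1z\,dz=\gamma_P.$$
Each $c_k$ is bounded and continuous on $(0,1]$, and $\lambda\gamma_P<1$. We can therefore fix $\rho>1$ and an integer $M$ with
$$\Delta:=1-\lambda\rho\sum_k\frac1M\sum_{m=1}^Mc_k(m/M)>0.$$

**The game.** Products are the vectors $v\in\{1,\dots,n\}^P$. They have equal revenues, totaling $1$. Firms of role $k$ are the vectors indexed by $\{j:j\preceq k\}$, and $n_k$ denotes their number. The members of a product, and the suppliers of a firm, are its restrictions to these index sets. All subnetworks are feasible.

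Attach an independent uniform $z_i\in[0,1]$ to each firm. Its type is $m=\lceil Mz_i\rceil$. If it has role $k$, its cost of being active is $\omega_m=\rho\,c_k(m/M)/n_k$. Running the full network shows that $\mathrm{OPT}(\lambda)\ge\Delta$.

**Payments.** Fix an admissible mechanism, and let $\xi_i$ indicate that firm $i$, of role $k$, is active. We follow Myerson's argument [25]. Let $q_m$ and $U_m$ be the firm's probability of being active and its expected utility at type $m$.

Participation gives $U_M\ge0$. Since type $m$ can imitate type $m+1$,
$$U_m\ge U_{m+1}+(\omega_{m+1}-\omega_m)\,q_{m+1}.$$
Summing these inequalities bounds the firm's expected payment:
$$\frac1M\sum_m(U_m+\omega_mq_m)\ge\frac1M\sum_mq_m\big(m\omega_m-(m-1)\omega_{m-1}\big)=\frac\rho{n_k}\,\mathbb E[\xi_i\psi_k(z_i)].\tag{9}$$
The equality uses $m\omega_m/M=\rho\,\Psi_k(m/M)/n_k$, and the independence of $\xi_i$ and $z_i$ given the type.

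**Revenue.** Credit a product to its member of role $k$ when the $z$-values of its members lie in $A_k$. Let $g_i$ be the fraction of firm $i$'s products in the full network that are credited to $i$. All of $i$'s products together have revenue $1/n_k$, and a product can be made only if its members are active. So, almost surely,
$$R\le\sum_k\frac1{n_k}\sum_{i\text{ of role }k}\xi_i\,g_i.\tag{10}$$

We have $\mathbb E[g_i\mid z_i]=\psi_k(z_i)$. Whether a product is credited to $i$ depends only on $z_i$ and on its members of roles $l\not\preceq k$. Take two products $v,v'$ containing $i$. If $v_l\ne v_l'$ for every $l\not\preceq k$, they share no member in those roles, so the two credit events are independent given $z_i$.

At most a fraction $d/n$ of ordered pairs fail this condition. Hence $\operatorname{Var}(g_i\mid z_i)\le d/n$, and
$$\mathbb E\,|g_i-\psi_k(z_i)|\le\sqrt{d/n}.\tag{11}$$

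**Conclusion.** Combining (9), (10), (11) and self-financing,
$$\mathbb E R\le\frac{\mathbb E[\text{payments}]}\rho+d\sqrt{d/n}\le\frac{\mathbb ER}\rho+d\sqrt{d/n}.$$
Thus $W\le\mathbb ER\le\frac\rho{\rho-1}\,d\sqrt{d/n}$, which is below $\varepsilon\Delta$ for large $n$.

If one role is upstream of all others, it never occurs among the roles $l\not\preceq k$. Its coordinate can then be restricted to a single value without changing the argument. ∎

### C.2 Proof of Proposition 4.1

Fix any $\lambda\ge1$.

**(a)** The generalist can build a model at known cost $2n$. Each of $n$ specialists has no cost. If licensed, it earns a private revenue $v_i\in\{1,2,4,\dots,2^K\}$, where $\Pr(v_i\ge2^l)=2^{-l}$. Then
$$\mathrm{OPT}(\lambda)\ge n(K/2+1-2\lambda)\ge n$$
once $K\ge4\lambda$.

The discrete virtual value is $2^K$ at the top type and zero elsewhere. By the buyer's version of (9), the specialists pay at most $\mathbb E[V\mathbf 1_{\text{built}}]$ in expectation, where $V=2^K\,|\{i:v_i=2^K\}|$. This variable has mean $n$ and variance at most $n2^K$.

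If the model is built with probability $\pi$, paying the generalist requires $2n\pi\le n\pi+\sqrt{n2^K}$. Hence $W\le n2^K\pi\le2^{3K/2}\sqrt n$, which is below $\mathrm{OPT}(\lambda)$ for large $n$.

**(b)** Take $K>2\lambda$ and one specialist. The generalist can build at cost $1$, and otherwise there is no revenue. Given the model, the specialist can free-ride, producing revenue $1/2$ at no cost, or contribute, producing revenue $K$. Contributing costs $1$ for a *good* type, which has probability $\pi=1/(4K^2)$, and costs $K$ for a *bad* type. Thus $\mathrm{OPT}(\lambda)\ge\pi(K-2\lambda)>0$.

Let $q$ be the probability that the model is built and the specialist contributes, given the good type. For contributing to be optimal, the specialist's expected share on this event must be at least $1/K$. So the bad type can earn at least $q/(2K)$ by imitating the good type and then free-riding.

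The bad type earns at most $1/2$ whenever the model is built. Incentive compatibility therefore requires that the model be built for it with probability at least $q/K$. Each such build loses at least $1/2$ of surplus. Therefore
$$W\le\pi qK-(1-\pi)\frac q{2K}\le0<\mathrm{OPT}(\lambda).\qquad∎$$
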